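# Scheduling with Earliness and Tardiness Penalties: How Far the Dates May Disagree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferris and Vlach reduced single machine scheduling with penalties on maximum earliness and maximum tardiness to the maximum lateness problem and a minimization in one variable. The lateness problem is easy when target start times $r_j$ and due dates $d_j$ are similarly ordered. We determine how far this hypothesis can be relaxed in proportion to the processing times $p_j$. Call the data $\alpha$-agreeable if $r_i+\alpha p_i<r_j$ implies $d_i-\alpha p_i\le d_j$. For $\alpha\le1$ we solve the lateness problem in polynomial time, which unifies and extends several known cases. For every fixed $\alpha>1$ it is NP-complete to decide whether all earliness and tardiness can be avoided. In that range we give an algorithm whose exponent is logarithmic in $p_{\max}/p_{\min}$. Under the Exponential Time Hypothesis this exponent has optimal order, and no pseudopolynomial algorithm exists. We also classify every rational linear relation among $r_j,p_j,d_j$ as polynomial or NP-hard.

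## 1 Introduction

When a job is penalized both for starting early and for finishing late, its two dates may recommend different positions in the sequence. If they never do, the sequence minimizing the largest deviation is obtained by sorting. If they may conflict freely, the problem is strongly NP-hard. This paper locates the point at which a bounded conflict becomes intractable.

There are $n\ge2$ jobs, forming the set $N$, and one machine, which is available on the whole time axis. Job $j$ has a processing time $p_j>0$, a target start time $r_j$ and a due date $d_j>r_j$, all integers. A schedule gives each job an interval $[S_j,C_j]$ of length $p_j$, and no two intervals overlap except at endpoints. The earliness and tardiness of $j$ are
$$E_j:=\max\{0,r_j-S_j\},\qquad T_j:=\max\{0,C_j-d_j\}$$
We call $[r_j,d_j]$ the *window* of $j$, and a schedule *punctual* if every job lies in its window. We write
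$$P:=\sum_jp_j,\qquad R:=\lceil p_{\max}/p_{\min}\rceil$$

Ferris and Vlach [FV90] studied the minimization of
$$\psi\big(g(\max_jE_j),\,h(\max_jT_j)\big)\tag{1}$$
where $g$, $h$ and $\psi$ are nondecreasing in each argument. Let $\Delta$ be the least value of $\max_j(C_j-d_j)$ over schedules with $S_j\ge r_j$ for all $j$, and let $\eta$ attain it. Finding these is the problem $1|r_j|L_{\max}$.

If $\Delta\le0$, then $\eta$ is punctual and minimizes (1). If $\Delta>0$ and $x^*$ minimizes $\psi(g(x),h(\Delta-x))$ on $[0,\Delta]$, then $\eta$ moved earlier by $x^*$ minimizes (1) [FV90, Theorem 7]. Such an $x^*$ exists when the three functions are lower semicontinuous. The combinatorial difficulty therefore lies in finding $\Delta$ and $\eta$.

For a fixed rational $\alpha\ge0$, we call the data *$\alpha$-agreeable* if
$$r_i+\alpha p_i<r_j\implies d_i-\alpha p_i\le d_j\qquad\text{for all }i,j\in N\tag{2}$$
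Thus windows may be nested, but an inner window may not be more than $\alpha p_i$ away from both ends of the outer window of job $i$. We prove the following.

- For $\alpha\le1$, both $\Delta$ and $\eta$ can be found in $O(n^6\log P)$ arithmetic operations. For fixed $\alpha>1$, $n^{O(\log 2R)}\log P$ operations suffice (Theorem 8).
- For every fixed $\alpha>1$, deciding whether $\Delta\le0$ is NP-complete. Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(\log R)$. Even for data written in unary, it cannot be $o(\log R/\log\log R)$ (Theorem 10).
- Suppose that $wd_j-ur_j-vp_j$ is the same for all jobs, where $u,v,w$ are fixed integers, not all zero, with $u+w\ge0$. The lateness problem is polynomial if $u=w=0$, or if $u,w\ge0$ and $0\le v\le u+w$. It is NP-hard in all other cases (Theorem 12).

The lower bounds concern the existence of a punctual schedule. They therefore apply to every nonnegative objective that vanishes exactly on punctual schedules, and to its approximation within any finite ratio. This includes all six objectives listed in [FV90] when $g$ and $h$ vanish at zero and nowhere else.

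The following examples relate (2) to earlier work. They use the fact that data which are not 1-agreeable contain a pair with
$$r_j-r_i>p_i\quad\text{and}\quad d_i-d_j>p_i\tag{3}$$

**Example 1** The case $\alpha=0$ is the condition of Sidney [Sid77]. It is the case solved in [FV90, Lemma 8], and it includes a common target start time and a common due date.

**Example 2** Garey et al [GTW88] minimized the largest deviation when $d_j-r_j=p_j$. More generally, Hoogeveen [Hoo96] solved the lateness problem when $A\le d_j-r_j\le A+p_j$ for a constant $A$. A pair satisfying (3) has window lengths that differ by more than $2p_i$. Hence even the range
$$A\le d_j-r_j\le A+2p_j$$
is 1-agreeable. The coefficient 2 is best possible unless P = NP (Corollary 13).

**Example 3** Lazarev and Arkhipov [LA16] gave an $O(n^3\log n)$ algorithm for jobs that can be numbered so that $d_j$ is nondecreasing and $d_j-\lambda p_j-\beta r_j$ is nonincreasing, where $0\le\lambda\le1$ and $\beta\ge0$. If $d_j<d_i$, this gives
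$$(d_i-d_j)+\beta(r_j-r_i)\le\lambda(p_i-p_j)$$
which excludes (3) throughout the larger range $0\le\lambda\le1+\beta$. Vakhania's embedded instances (see [VWPR24, Section 3.1]) require that, of two strictly nested windows, the outer one has no greater slack $d_j-r_j-p_j$. This also excludes (3).

**Example 4** Van Bevern et al [BNS17] gave a pseudopolynomial feasibility test when $d_j-r_j\le\lambda p_j$ for fixed $\lambda$. Such data are $(\lambda/2)$-agreeable. Under ETH, Theorem 10 shows that no such test exists for all $\alpha$-agreeable data once $\alpha>1$.

The algorithms in Examples 1–3 are faster than ours on their own classes. Some other tractable cases are not contained in the 1-agreeable class, notably equal processing times [Sim78, GJST81] and a bounded number of windows strictly containing any one window [MHM24]. Condition (2) places no bound on the depth of nesting.

## 2 The nearly agreeable problem

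Throughout this section the data are $\alpha$-agreeable. Adding a constant to all due dates preserves (2), so we first study punctual schedules.

Let $\prec_r$ and $\prec_d$ be linear orders that sort the jobs by $r_j$ and by $d_j$, with ties broken arbitrarily. Job $i$ *encloses* job $j$ if $i\prec_rj$ and $j\prec_di$. This relation is transitive. A *top* is a job that encloses no job, and all other jobs are *ordinary*. Every ordinary job encloses a top. For a top $t$ and any job $j$,
$$j\preceq_dt\implies j\preceq_rt,\qquad\qquad t\preceq_rj\implies t\preceq_dj\tag{4}$$
In particular, the two orders agree on the tops, which we list in that order as $t_1,\dots,t_m$.

A schedule is *ordered* if, for every top $t$, each job $j$ executed before $t$ has $j\prec_rt$, and each job $j$ executed after $t$ has $t\prec_dj$. The tops are then executed in the order $t_1,\dots,t_m$. For an ordinary job $i$, let $\gamma(i)$ be the number of tops executed before it. The jobs with $\gamma(i)=k$ form *gap* $k$.

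The first two lemmas do not use (2). They are a form of the dominance theorem of Erschler et al [EFMR83], and we include proofs for completeness.

**Lemma 5** *If a punctual schedule exists, then a punctual ordered schedule exists.*

**Proof** We treat $t=t_1,\dots,t_m$ in turn, with two operations for each.

Suppose that some job before $t$ follows $t$ in $\prec_r$, and let $j$ be the first such job in the schedule. Consider the segment of the schedule from $j$ to $t$. Pack its jobs $x\preceq_dt$ against the left end $S_j$, and pack the others against the right end $C_t$, keeping the order within each group. Jobs in the first group move no later, and by (4) they have $r_x\le r_t\le r_j\le S_j$. Jobs in the second group move no earlier, and they have $d_x\ge d_t\ge C_t$. The schedule remains punctual, and every job before $t$ now precedes it in $\prec_r$.

Next suppose that some job after $t$ precedes $t$ in $\prec_d$, and let $j$ be the last such job. In the segment from $t$ to $j$, pack the jobs $x\prec_rt$ against the left end and the others against the right end, again keeping their order. The former have $r_x\le r_t\le S_t$. By (4), the latter have $t\preceq_dx$, so that $d_x\ge d_t\ge d_j\ge C_j$. The schedule remains punctual, and both requirements now hold at $t$.

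Each segment begins with a job that equals or follows $t$ in $\prec_r$. It therefore lies after every top already treated, and the requirements at those tops are preserved. □

The *standard order* for gap $k$ lists first the jobs $i\prec_rt_k$, sorted by $\prec_d$, and then the remaining jobs, sorted by $\prec_r$. For $k=0$ the first group is empty.

**Lemma 6** *In a punctual ordered schedule, the jobs of each gap can be put into standard order without losing punctuality or moving any other job.*

**Proof** Let $[s,s']$ be the interval from the end of $t_k$ to the start of $t_{k+1}$. If $k=0$, take the start of the schedule for $s$. If $k=m$, take its end for $s'$.

A job $i$ of the first group has $r_i\le s$. A job $i$ of the second group encloses a top, and that top has index greater than $k$. Hence $k<m$ and $t_{k+1}\prec_di$, so that $d_i\ge s'$.

Pack the first group against $s$ and the second against $s'$, each in standard order. A job $i$ of the first group now ends at $s$ plus the total length of the jobs $j\preceq_di$ in that group. This is no later than the time at which the last of those jobs ended originally, which is at most $d_i$. The symmetric argument shows that no job of the second group starts early. □

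We now use (2). For an ordinary job $i$, define its *home* $\nu(i)$ as the number of tops $t$ satisfying
$$r_t\le r_i+\alpha p_i\quad\text{and}\quad t\prec_di\tag{5}$$
These tops are exactly $t_1,\dots,t_{\nu(i)}$. In an ordered schedule, we call $i$ *advanced at $t_k$* if $\gamma(i)<k\le\nu(i)$, and *delayed at $t_k$* if $\nu(i)<k\le\gamma(i)$.

If $i$ is delayed at $t$, then $t\prec_di$ because the schedule is ordered. The first condition in (5) must therefore fail, and (2) gives
$$r_t>r_i+\alpha p_i\quad\text{and}\quad d_i-\alpha p_i\le d_t\tag{6}$$
Set
$$\kappa:=1\quad\text{if }\alpha\le1,\qquad\quad\kappa:=1+\left\lceil\frac{\log(\alpha R)}{\log(\alpha/(\alpha-1))}\right\rceil\quad\text{if }\alpha>1$$

**Lemma 7** *If a punctual schedule exists, then there is a punctual ordered schedule in which, at each top, at most $\kappa$ jobs are advanced and at most $\kappa$ jobs are delayed.*

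**Proof** Among the punctual ordered schedules, choose one that minimizes $\sum_i|\gamma(i)-\nu(i)|$. Fix a top $t=t_k$.

We claim that every job $i$ advanced at $t$ has $S_i<r_t$. Suppose instead that $S_i\ge r_t$. Remove $i$, move the jobs that followed it, up to and including $t$, earlier by $p_i$, and insert $i$ directly after $t$. Each shifted job $x$ has $x\preceq_rt$ and starts no earlier than the old $S_i\ge r_t\ge r_x$. Job $i$ moves later and ends at the old $C_t\le d_t\le d_i$. Every top that $i$ has passed satisfies (5). The new schedule is thus punctual and ordered. It has $\gamma(i)=k$, which is closer to $\nu(i)$, and the other values of $\gamma$ are unchanged. This contradicts minimality.

Similarly, every job $i$ delayed at $t$ has $C_i>d_t$. Otherwise, move the jobs from $t$ up to the predecessor of $i$ later by $p_i$, and insert $i$ directly before $t$. Each shifted job $x$ has $t\preceq_dx$ and ends by the old $C_i\le d_t\le d_x$. Job $i$ moves earlier and starts at the old $S_t\ge r_t>r_i$. Every top $t'$ that it has passed has $r_{t'}\ge r_t>r_i$. The new schedule is punctual and ordered, with $\gamma(i)=k-1\ge\nu(i)$. This again contradicts minimality.

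Now let $i_1,\dots,i_q$ be the jobs advanced at $t$, in order of execution, and put $x_l:=r_t-S_{i_l}$. The first claim and (5) give
$$0<x_l\le\alpha p_{i_l},\qquad x_{l+1}\le x_l-p_{i_l}\tag{7}$$
By the second claim and (6), the same inequalities hold for the delayed jobs, taken in reverse order of execution, with $x_l:=C_{i_l}-d_t$.

If $\alpha\le1$ and $q\ge2$, then (7) gives $0<x_2\le0$. Hence $q\le1$ in this case. If $\alpha>1$, then $x_{l+1}\le(1-1/\alpha)x_l$, and for $q\ge2$ we obtain
$$p_{\min}<x_{q-1}\le(1-1/\alpha)^{q-2}\,\alpha\,p_{\max}$$
It follows that $q\le\kappa$. □

The final geometric estimate is the one used in [BNS17, Lemma 4.2] to bound the number of overlapping windows. Here that number is unbounded, and the estimate applies only to the jobs that are away from home.

**Theorem 8** *For $\alpha$-agreeable data, $\Delta$ and $\eta$ can be found in $O(n^{4\kappa+2}\log P)$ arithmetic operations. This is $O(n^6\log P)$ for $\alpha\le1$, and $n^{O(\log 2R)}\log P$ for each fixed $\alpha>1$.*

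**Proof** We first test for a punctual schedule. For $1\le k\le m$, let $\mathcal B_k$ consist of the sets obtained from
$$\{t_1,\dots,t_k\}\cup\{i\text{ ordinary}\mid\nu(i)<k\}$$
by adding at most $\kappa$ and deleting at most $\kappa$ ordinary jobs. Then $|\mathcal B_k|\le n^{2\kappa}$. Put $\mathcal B_0:=\{\emptyset\}$ and $\mathcal B_{m+1}:=\{N\}$.

Take $B\in\mathcal B_k$ and $B'\in\mathcal B_{k+1}$ with $B\subseteq B'$. List the ordinary jobs of $B'\setminus B$ in the standard order for gap $k$, followed by $t_{k+1}$ if $k<m$. Execute this list from time $s$, starting each job as soon as the machine is free and its target start time has been reached. Let $\Phi_k(B,B',s)$ be the finishing time, or $+\infty$ if a due date is missed or $s=+\infty$. This quantity is nondecreasing in $s$. Compute
$$V_0(\emptyset):=\min_jr_j,\qquad V_{k+1}(B'):=\min_{B\in\mathcal B_k,\ B\subseteq B'}\Phi_k(B,B',V_k(B))\tag{8}$$
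where an empty minimum is $+\infty$.

If $V_{m+1}(N)$ is finite, the minimizing choices yield a punctual schedule. Conversely, suppose that a punctual schedule exists. Take the one given by Lemma 7, and put its gaps into standard order by Lemma 6. The set $B_k$ of jobs executed up to and including $t_k$ belongs to $\mathcal B_k$. Induction on $k$ gives $V_k(B_k)\le C_{t_k}$, and one more step shows that $V_{m+1}(N)$ is finite.

There are at most $n+1$ stages, with at most $n^{4\kappa}$ pairs in each. After the initial sorting, each pair takes $O(n)$ operations.

Finally, $\Delta$ is the least integer $D$ for which the due dates $d_j+D$ admit a punctual schedule. With $D_0:=\max_j(r_j-d_j)$ we have $D_0\le\Delta\le D_0+P$, because sequencing by $\prec_r$ gives $C_j\le r_j+P$. Bisection therefore needs $O(\log P)$ tests. □

Combining this with the reduction of Ferris and Vlach gives the following method for (1).

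**Step 1** Find the tops. Compute the home of each ordinary job by (5).

**Step 2** Find $\Delta$ and $\eta$ by bisection, using (8). If $\Delta\le0$, return $\eta$.

**Step 3** Find a minimizer $x^*$ of $\psi(g(x),h(\Delta-x))$ on $[0,\Delta]$, and return $\eta$ moved earlier by $x^*$.

As in [FV90], the cost of Step 3 depends on how the penalties are given, and it is not included in our bounds.

## 3 The lower bounds

When $\alpha>1$, Lemma 7 allows logarithmically many advanced jobs at one top. We show that each of them can be made to represent a separate choice.

An instance of the *selection problem* consists of the following:

- $K$ lists of $q\ge2$ integers each, where list $a$ has the entries $\varepsilon_a(1),\dots,\varepsilon_a(q)$;
- a partition of $\{1,\dots,K\}$ into consecutive nonempty intervals $G_1,\dots,G_b$, called *blocks*;
- an arbitrary partition of $\{1,\dots,K\}$ into nonempty *classes* $F_1,\dots,F_s$;
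- an integer $\tau\ge0$.

The question is whether indices $z_1,\dots,z_K$ can be chosen so that
$$\sum_{a\in G_l}\varepsilon_a(z_a)=0\qquad(1\le l\le b)\tag{9}$$
and
$$\sum_{a\in F_1\cup\dots\cup F_c}\varepsilon_a(z_a)\ge-\tau\qquad(1\le c<s)\tag{10}$$
Put $M:=1+\tau+q\sum_a\max_z|\varepsilon_a(z)|$.

**Lemma 9** *Fix $\alpha>1$ and an integer $Q\ge7$ with $Q+4\le\alpha(Q-1)$. A selection instance can be transformed in polynomial time into scheduling data that admit a punctual schedule if and only if (9) and (10) can be satisfied. There are $Kq+b+1$ jobs, all numbers are $O(qMQ^K)$ in absolute value, and $Q^K\le R\le Q^K+1$. The data are $\alpha$-agreeable and even satisfy*
$$r_i+\alpha p_i<r_j\implies d_i\le d_j\tag{11}$$

**Proof** Let $l(a)$ be the index of the block containing $a$, and define
$$W_a:=MQ^a,\qquad U_a:=W_1+\dots+W_a+(l(a)+1)M$$
For each $a$ and $z$, create an *item* $(a,z)$ with length $W_a+\varepsilon_a(z)$ and target start time $-U_a$.

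Create also *dividers* $0,\dots,b$, each of length $M$ and with a window of length $M$. The window of divider $0$ starts at $-M$. For $l\ge1$, the window of divider $l$ starts at $-U_a$, where $a=\max G_l$. We call the interval between dividers $l$ and $l-1$ *slot* $l$. Its length is $\sum_{a\in G_l}W_a$.

To define the due dates of the items, put
$$A_c:=\sum_{a\in F_1\cup\dots\cup F_c}\Big(\sum_zp_{(a,z)}-W_a\Big)$$
Items from lists in $F_c$ have due date $A_c+\tau$ if $c<s$, and $A_s$ if $c=s$. Each list contributes more than $(Q-1)M>\tau$ to this sum, so these dates are positive and increase with $c$. The size bounds in the lemma are immediate.

We have $\sum_{a'<a}W_{a'}\le2MQ^{a-1}$ and $l(a)+1\le a+1\le2Q^{a-1}$. Hence
$$U_a\le(Q+4)MQ^{a-1},\qquad p_{(a,z)}\ge(Q-1)MQ^{a-1}\tag{12}$$
By the choice of $Q$, it follows that $U_a\le\alpha p_{(a,z)}$ and $U_a<2p_{(a,z)}$.

If $i$ is an item, then $r_i+\alpha p_i\ge0>r_j$ for every $j$, so the premise of (11) never holds. If $i$ is a divider, the premise gives $d_i=r_i+p_i<r_j<d_j$. This proves (11).

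Suppose that a punctual schedule exists. The dividers fill their windows, and no item starts before divider $b$. Every item therefore lies in a slot or in $[0,A_s]$. The total length of the items is $A_s+\sum_aW_a$, so all slots are completely filled.

Let $a\in G_l$. An item of list $a$ cannot lie in a slot of larger index, because its window starts no earlier than divider $l$. It cannot lie in a slot of smaller index, because such a slot has length at most $2MQ^{a-1}$, which is too short by (12). Two items of list $a$ cannot both precede time $0$, because each is longer than $U_a/2$.

Thus slot $l$ contains items from distinct lists of $G_l$. If one of these lists were missing, the slot would have free space of at least $W_1-M>0$. So exactly one item $(a,z_a)$ of each list lies in a slot, and the filling of the slots is condition (9).

For $c<s$, the remaining items of the lists in $F_1\cup\dots\cup F_c$ lie in $[0,A_c+\tau]$. Their total length is
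$$A_c-\sum_{a\in F_1\cup\dots\cup F_c}\varepsilon_a(z_a)\tag{13}$$
This gives (10).

Conversely, suppose that (9) and (10) hold. Fill each slot with its chosen items, in decreasing order of $a$ from left to right. Item $(a,z_a)$ ends before time $0$ and starts at
$$-\sum_{a'\le a}\big(W_{a'}+\varepsilon_{a'}(z_{a'})\big)-l(a)M\ \ge\ -U_a$$
Execute the other items from time $0$, class by class. Class $c$ ends at the time (13). This is at most $A_c+\tau$ for $c<s$ by (10), and it equals $A_s$ for $c=s$ by (9). The schedule is punctual. □

ETH asserts that, for some $\epsilon>0$, 3-SAT with $n$ variables has no $O(2^{\epsilon n})$ time algorithm. We use two known consequences.

**(H1)** There is $\delta>0$ such that Subset Sum with $m$ numbers of $O(m)$ bits cannot be decided in time $O(2^{\delta m})$. This follows from the sparsification lemma [IPZ01] and the usual reduction from 3-SAT.

**(H2)** An instance of 2-CSP consists of a graph, an alphabet $\Sigma$, and a set of allowed pairs of letters for each edge. It asks for an assignment of letters to vertices that is allowed on every edge. There is $c_0>0$ such that, for every sufficiently large fixed even $k$, instances on simple 3-regular graphs with $k$ vertices cannot be decided in time $O(|\Sigma|^{c_0k/\log k})$. This is due to Marx [Mar10], in the form given in [KMPS23, Theorem 1.5].

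**Theorem 10** *Fix $\alpha>1$, and consider deciding whether $\alpha$-agreeable data admit a punctual schedule.*

*(a) The problem is NP-complete.*

*(b) Under ETH, it has no algorithm with running time $f(R)\,\ell^{\,o(\log R)}$ for any function $f$, where $\ell$ is the input length in binary.*

*(c) Under ETH, it has no algorithm with running time $f(R)\,\ell^{\,o(\log R/\log\log R)}$ for any function $f$, where $\ell$ is the input length in unary. In particular, it has no pseudopolynomial algorithm.*

*All three statements remain true for data satisfying (11).*

**Proof** A job sequence certifies membership in NP.

For (a) and (b), we use the familiar passage from Subset Sum to $K$-SUM (compare [PW10]). Split $m$ given numbers into $K$ parts of size at most $\lceil m/K\rceil$. List $a$ contains the subset sums of part $a$, repeated as needed to make $q=2^{\lceil m/K\rceil}$ entries. Subtract the target from every entry of the first list. Use one block, one class and $\tau=0$. Then (9) can be satisfied exactly when the Subset Sum instance has a solution.

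Taking $K=m$ in Lemma 9 gives a polynomial reduction, which proves (a).

For fixed $K$ and numbers of $O(m)$ bits, the construction time and the length of the scheduling instance are both $2^{m/K}m^{O(1)}$. Moreover $R\in\{Q^K,Q^K+1\}$. An algorithm as in (b) would therefore solve Subset Sum in time $2^{\epsilon_Km}m^{O_K(1)}$, where $\epsilon_K\to0$ as $K\to\infty$. For large $K$ this contradicts (H1).

For (c), take a 2-CSP instance on a 3-regular graph with $k$ vertices. We may assume that $\Sigma=\{1,\dots,|\Sigma|\}$, that $|\Sigma|\ge2$, and that every edge has an allowed pair. For each edge $e$, enumerate its allowed pairs, with repetitions, by $z=1,\dots,q$, where $q:=|\Sigma|^2$. Let $\lambda_{e,v}(z)$ be the letter that pair $z$ gives to the endpoint $v$.

Order the three edges at each vertex cyclically. For every vertex $v$ and every edge $e$ at $v$, with cyclic successor $e'$, impose
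$$\lambda_{e,v}(z_e)-\lambda_{e',v}(z_{e'})\ge0\tag{14}$$
The three inequalities at $v$ hold exactly when the three letters given to $v$ are equal. Hence the instance is satisfiable if and only if some choice $(z_e)$ satisfies all $3k$ inequalities.

For the $c$th inequality, create four lists, each with an owner and a *main term*. Class $F_{2c-1}$ consists of a list owned by $e$ with main term $\lambda_{e,v}(z)$, and a list owned by $e'$ with main term $-\lambda_{e',v}(z)$. Class $F_{2c}$ consists of two further lists with the same owners and the opposite main terms.

Thus $K=12k$. Each edge occurs in four inequalities and owns eight lists, whose main terms add up to the zero function. Number the lists so that those owned by one edge form a block. Within a block, label them $0,\dots,7$ and give them the *tags*
$$\theta_i(z):=zq^{i-1}\quad(1\le i\le7),\qquad\theta_0(z):=-z\sum_{i=1}^7q^{i-1}$$
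Put $\tau:=7Kq^7$. This bounds the absolute value of any sum of tags from distinct lists. Entry $z$ of a list is $2\tau+1$ times its main term at $z$, plus its tag at $z$.

Suppose that the entries chosen in a block have indices $z^0,\dots,z^7$ and sum to zero. Their tags sum to a multiple of $2\tau+1$, and hence to zero. This says that
$$\sum_{i=1}^7q^{i-1}(z^i-z^0)=0$$
Since $|z^i-z^0|<q$, successive reduction modulo $q$ shows that all eight indices are equal. Conversely, equal indices give the sum zero. So (9) says precisely that all lists owned by an edge $e$ use one index $z_e$.

Given (9), the main terms in $F_1\cup\dots\cup F_{2c}$ sum to zero. Those in $F_1\cup\dots\cup F_{2c-1}$ sum to the left side of the $c$th inequality (14). By the choice of $\tau$, a sum of entries from distinct lists is at least $-\tau$ exactly when its main terms have a nonnegative sum. Hence (10) is equivalent to the system (14).

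For fixed $k$ we have $M=O(q^9)$. Lemma 9 then gives an instance of unary length $O(q^{11})=O(|\Sigma|^{22})$, with $R\in\{Q^{12k},Q^{12k}+1\}$. An algorithm as in (c) would decide the 2-CSP instance in time $O(|\Sigma|^{o(k/\log k)})$. For large $k$ this contradicts (H2). □

Under ETH, Theorems 8 and 10 determine the order of the exponent for binary data. For unary data they leave a factor of $\log\log R$.

Theorem 8 also solves unary instances in time $\ell^{O(\log\ell)}$. So for fixed $\alpha>1$, the problem is not strongly NP-hard unless every problem in NP can be solved in quasipolynomial time. Under ETH it therefore has neither a pseudopolynomial algorithm nor a strong NP-hardness proof.

Nothing is gained by trading one end of the window against the other.

**Corollary 11** *Fix rationals $\alpha,\beta\ge0$, and consider data for which $r_i+\alpha p_i<r_j$ implies $d_i-\beta p_i\le d_j$. The lateness problem is polynomial if $\max\{\alpha,\beta\}\le1$. Otherwise all conclusions of Theorem 10 hold for this class.*

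**Proof** In the first case the data are 1-agreeable. If $\alpha>1$, the class contains all data satisfying (11). If $\beta>1$, take data satisfying (11) with $\beta$ in place of $\alpha$, and reverse time by replacing $(r_j,d_j)$ with $(-d_j,-r_j)$. This preserves the existence of a punctual schedule. In the reversed data, $r_i<r_j$ implies $d_i-\beta p_i\le d_j$. □

## 4 The case of linearly related data

Ferris and Vlach record that the lateness problem is polynomial when the $r_j$, the $d_j$ or the $p_j$ are all equal, and several of their examples have $d_j-r_j-p_j=0$. Each of these is a linear relation
$$wd_j-ur_j-vp_j=A\qquad\text{for all }j\in N\tag{15}$$
Our last theorem settles all such relations. The integers $u,v,w$ are fixed and not all zero, while $A$ may depend on the instance. After a change of sign we may assume that $u+w\ge0$. For $u,w\ge0$, Example 3 and its time reversal cover the range $0\le v\le\max\{u,w\}$.

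**Theorem 12** *For data satisfying (15), $\Delta$ and $\eta$ can be found in polynomial time if $u=w=0$, or if*
$$u\ge0,\qquad w\ge0,\qquad0\le v\le u+w\tag{16}$$
*In every other case it is NP-complete to decide whether a punctual schedule exists.*

**Proof** If $u=w=0$, the processing times are equal, and [Sim78, GJST81] apply. Assume from now on that $(u,w)\ne(0,0)$. Under (16), a pair satisfying (3) would give
$$(u+w)p_i<w(d_i-d_j)+u(r_j-r_i)=v(p_i-p_j)\le(u+w)p_i$$
So the data are 1-agreeable, and Theorem 8 applies.

For the remaining cases we reduce from Partition [GJ79]. We are given positive integers $s_1,\dots,s_m\le B$ with sum $2B$, and we ask whether some of them sum to $B$.

Job $0$ will have the window $[0,p_0]$. Every other job $j$ will have a window $[-a_j,\,p_0+b_j]$ with $a_j,b_j>0$. Relation (15) then amounts to
$$ua_j+wb_j=v(p_j-p_0)\qquad(j\ne0)\tag{17}$$
Put $X:=\max_ja_j$ and $Y:=\max_jb_j$. We shall arrange that $X+Y=\sum_{j\ne0}p_j$. In a punctual schedule, the jobs before job $0$ then have total length exactly $X$, and those after it have total length exactly $Y$. All numbers below are rationals with a fixed common denominator, and scaling makes them integers.

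*Case 1: $u,w\ge0$ and $\mu:=v/(u+w)>1$.* Choose an integer $Q\ge2$ with $Q+2\le\mu(Q-1)$, and put
$$M:=2B+1,\qquad H:=M\sum_{k=1}^mQ^k+B,\qquad c:=\lceil\mu\rceil-1,\qquad W:=\frac{H+\mu}{\mu-c}$$
Then $W>H$. For each $k$, create a pair of jobs with lengths $MQ^k$ and $MQ^k+s_k$. Add $2c$ *long* jobs of length $W$.

Set $p_0:=1$ and $a_j:=b_j:=\mu(p_j-1)$, so that (17) holds. Since no paired job is longer than $H$,
$$X=Y=\mu(W-1)=cW+H$$
and $X+Y$ is the total length of the jobs other than $0$.

In a punctual schedule, neither side of job $0$ can hold $c+1$ long jobs, so each holds exactly $c$. The paired jobs on the left therefore have total length $H$. Reducing modulo $M$ shows that the numbers $s_k$ occurring on the left sum to $B$.

Conversely, take a solution of Partition. Put the longer job of pair $k$ on the left if $s_k$ belongs to the solution, and on the right otherwise. Put its partner on the opposite side. On each side, pack the paired jobs outward from job $0$ in increasing order of $k$, followed by $c$ long jobs. The far end of a job $j$ from pair $k$ is at distance at most
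$$M\sum_{i=1}^kQ^i+B\le(Q+2)MQ^{k-1}\le\mu(MQ^k-1)\le a_j=b_j$$
from job $0$. The long jobs reach distance at most $cW+H$. The schedule is punctual.

*Case 2: either $uw<0$, or $u,w\ge0$ and $v<0$.* Let $(\xi,\zeta):=(|w|,|u|)$ in the first alternative, and $(\xi,\zeta):=(1,1)$ in the second. Append the numbers
$$s_{m+1}:=(3\xi-1)B,\qquad s_{m+2}:=(3\zeta-1)B$$
The enlarged list has sum $S:=3(\xi+\zeta)B$.

We claim that it has a subset with sum $3\xi B$ if and only if the Partition instance has a solution. Such a subset must contain exactly one of the two new numbers. The rest of it then sums to $B$ or to $(3(\xi-\zeta)+1)B$, and the latter lies in $[0,2B]$ only when it equals $B$. Conversely, a solution of Partition together with $s_{m+1}$ has the required sum.

Put $M:=(|v|+1)S+1$. Create a job of length $M+s_k$ for each $k\le m+2$. Add *plain* jobs of length $M$ until there are $(\xi+\zeta)(m+3)$ jobs besides job $0$. Their total length is $X+Y$, where
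$$X:=\xi\big((m+3)M+3B\big),\qquad Y:=\zeta\big((m+3)M+3B\big)$$
Set $p_0:=M$ in the first alternative, and $p_0:=M+(uX+wY)/|v|$ in the second. In both, $uX+wY=v(M-p_0)$. We may therefore give every plain job $(a_j,b_j):=(X,Y)$.

For a job of length $M+s_k$, condition (17) requires
$$u(a_j-X)+w(b_j-Y)=vs_k$$
If $v=0$, take $(X,Y)$ again. Otherwise one of $u,w$ is nonzero and opposite in sign to $v$. We satisfy the equation by decreasing the corresponding coordinate of $(X,Y)$, and the decrease is at most $|v|s_k<M$. Thus
$$X-M\le a_j\le X,\qquad Y-M\le b_j\le Y$$

In a punctual schedule the jobs on the left have total length $X$. Since $S<M$, reduction modulo $M$ shows that their numbers $s_k$ sum to $3\xi B$.

Conversely, given a subset with that sum, put its jobs on the left and the other jobs of length $M+s_k$ on the right. Add plain jobs to make $\xi(m+3)$ jobs on the left and $\zeta(m+3)$ on the right. The total lengths are then $X$ and $Y$, and each side has a plain job. Pack each side against job $0$, with a plain job outermost. All other jobs lie within distance $X-M$ on the left or $Y-M$ on the right, so the schedule is punctual. □

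The choice $u=w$ gives the rules that allow each job a fixed time plus a multiple of its length.

**Corollary 13** *Fix a rational $\lambda$. For data with $d_j=r_j+\lambda p_j+A$, where $A$ is part of the input, the lateness problem is polynomial if $0\le\lambda\le2$. Otherwise it is NP-complete to decide whether a punctual schedule exists. For $\lambda\ge0$, the same classification holds for data with $A\le d_j-r_j\le A+\lambda p_j$.*

**Proof** The first classification is Theorem 12 with $u=w>0$ and $v=\lambda w$. For the second, hardness is inherited from the first, and the polynomial case follows from Example 2 and Theorem 8. □

## References

[BNS17] R. van Bevern, R. Niedermeier, and O. Suchý. A parameterized complexity view on non-preemptively scheduling interval-constrained jobs: few machines, small looseness, and small slack. *Journal of Scheduling*, 20:255–265, 2017.

[EFMR83] J. Erschler, G. Fontan, C. Merce, and F. Roubellat. A new dominance concept in scheduling $n$ jobs on a single machine with ready times and due dates. *Operations Research*, 31:114–127, 1983.

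[FV90] M.C. Ferris and M. Vlach. Scheduling with earliness and tardiness penalties. Computer Sciences Technical Report 925, University of Wisconsin, Madison, 1990.

[GJ79] M.R. Garey and D.S. Johnson. *Computers and Intractability.* Freeman, San Francisco, 1979.

[GJST81] M.R. Garey, D.S. Johnson, B.B. Simons, and R.E. Tarjan. Scheduling unit-time tasks with arbitrary release times and deadlines. *SIAM Journal on Computing*, 10:256–269, 1981.

[GTW88] M.R. Garey, R.E. Tarjan, and G.T. Wilfong. One-processor scheduling with symmetric earliness and tardiness penalties. *Mathematics of Operations Research*, 13:330–348, 1988.

[Hoo96] J.A. Hoogeveen. Minimizing maximum promptness and maximum lateness on a single machine. *Mathematics of Operations Research*, 21:100–114, 1996.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

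[KMPS23] Karthik C. S., D. Marx, M. Pilipczuk, and U. Souza. Conditional lower bounds for sparse parameterized 2-CSP: A streamlined proof. arXiv:2311.05913, 2023.

[LA16] A.A. Lazarev and D.I. Arkhipov. Minimization of the maximal lateness for a single machine. *Automation and Remote Control*, 77:656–671, 2016.

[Mar10] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[MHM24] M. Mallem, C. Hanen, and A. Munier Kordon. A new structural parameter on single machine scheduling with release dates and deadlines. In *International Symposium on Combinatorial Optimization*, 2024.

[PW10] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *ACM–SIAM Symposium on Discrete Algorithms*, pages 1065–1075, 2010.

[Sid77] J.B. Sidney. Optimal single-machine scheduling with earliness and tardiness penalties. *Operations Research*, 25:62–69, 1977.

[Sim78] B.B. Simons. A fast algorithm for single processor scheduling. In *19th Annual Symposium on Foundations of Computer Science*, pages 246–252, 1978.

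[VWPR24] N. Vakhania, F. Werner, V. Pacheco-Valencia, and K.J. Ramírez-Fuentes. An overview of some single machine scheduling problems: polynomial algorithms, complexity and approximability. arXiv:2405.18789, 2024.
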